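# Gaussian Approximation of Adaptive Filters with Symmetric Cost Functions for Arbitrary Bounded Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The small stepsize theory of stochastic gradient adaptive filters is shown to hold without stationarity, mixing, or persistent excitation. The inputs may be any bounded sequence independent of the noise. The cost is convex and even, and the noise is independent, identically distributed, and symmetric. Along any fixed direction, the parameter estimate error equals a deterministic trajectory plus an explicit, nearly Gaussian linear process, up to a remainder much smaller than $\sqrt\mu$, where $\mu$ is the stepsize. The constants depend on bounds for the input norm and the initial error, but not otherwise on the inputs or the filter length. Under smoothness and nondegeneracy conditions on the noise-averaged update, the remainder is at most $\mu^{3/4-\epsilon}$, with high probability, on every horizon polynomial in $1/\mu$. This covers the signed error, dual sign, dead zone, and least mean fourth algorithms in Gaussian noise. For Lipschitz error nonlinearities and a class of noises that includes the Gaussian and Laplace laws, the root mean square remainder is $O(\mu)$ for all time. Both results fail if symmetry is dropped.**

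## I. Introduction

Adaptive filters are designed with formulas derived for stationary, well exciting inputs. They are then run on speech, tones, and other signals with neither property. This paper asks how much of the theory survives when the input has no statistical model at all.

Let $X_k\in\mathbb R^d$ be the input and $D_k=W^{*T}X_k+U_{k+1}$ the desired response, where the $U_k$ are independent copies of a noise variable $U$. If $f$ is the derivative of the cost, the parameter estimate error $W_k=W^*-\hat W_k$ of the stochastic gradient algorithm obeys

$$W_{k+1}=W_k-\mu f(W_k^TX_k+U_{k+1})X_k. \tag{1}$$

The choice $f(e)=e$ gives least mean squares (LMS). Put

$$g(z)=Ef(z+U),\qquad v(z)=\operatorname{Var}f(z+U),\qquad T(z)=\frac{v(z)}{2g'(z)}.$$

Sharma, Sethares, and Bucklew [1], building on [2], studied (1) for odd $f$, symmetric noise, and stationary ergodic inputs with a density. They showed that, as $\mu\to0$, the error follows a differential equation for $O(1/\mu)$ steps. They described its eventual fluctuations as Gaussian with covariance

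$$\mu T(0)I. \tag{2}$$

They noted that their convergence result covers only a finite time, and that it is hard to say how small $\mu$ must be. The input does not appear in (2), which suggests that the input assumptions may be unnecessary.

Other analyses also rest on a model for the input. Error nonlinearities are treated in [3] and [4] under independence or Gaussian approximations. Linear algorithms are treated in [5] under excitation and weak dependence. Recent Gaussian approximations for constant stepsizes [6]–[9] concern independent, Markov, or stationary data and a fixed averaged objective. Without excitation, nothing forces old approximation errors to decay, and bounded disturbances can make the estimates drift [10]. The energy bounds of [11] and [12] need no input model, but they do not describe a distribution.

The closest probabilistic result for arbitrary inputs comes from vector balancing. Alweiss, Liu, and Sawhney [13] proved a sub-Gaussian bound for a walk that amounts to the signed error algorithm with uniform noise, kept in the region where $g$ is linear. Their proof relies on that linearity. Later walks [14], [15] are built from updates designed to preserve a Gaussian law exactly.

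This paper treats nonlinear $g$. At the optimum, linearizing $g$ leaves a residual of order $\mu^{3/2}$. The Cauchy–Schwarz inequality bounds the accumulated effect of $n$ such residuals by $\mu^2\sqrt n$. This exceeds the fluctuations themselves once $n\gg\mu^{-3}$. To go further, one must show that the residuals cancel for every input sequence.

Two arguments are given. The first expands the error in sums indexed by graphs. Symmetry makes the vertex degrees even, apart from vertices with square summable weights, and each independent cycle then contributes a factor $\mu$. The role of bridgeless graphs in such bounds is known from Mingo and Speicher [16], and graph expansions are standard for iterations with random matrices; see [17]. Here the matrix is arbitrary, and the expansion is in martingale differences whose laws depend on the state. The second argument combines a differentiated energy bound, of the type in [11] and [12], with a martingale form of the Poincaré inequality, as in [18].

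Section II states the results, Section III applies them to particular algorithms, and Section IV is a summary. The proofs are in the Appendices.

## II. Analysis

The standing assumptions are as follows.

- A1) $f$ is nondecreasing and odd.
- A2) $W_0$ and $\{X_k\}$ are deterministic, with $\|W_0\|\le B$ and $\|X_k\|\le1$.
- A3) $U$ is symmetric, and $g'$ and $v$ are continuous and positive on $[-B,B]$.

Random inputs independent of the noise are covered by conditioning. Inputs bounded by $r$ are covered by replacing $(X_k,W_k,\mu)$ with $(X_k/r,\,rW_k,\,\mu r^2)$. In particular, $X_k$ may be a tapped delay line fed by any bounded signal that is independent of the noise.

Each main result uses one further assumption.

- A4) On some open interval containing $[-B,B]$, all the functions $z\mapsto E[f(z+U)^p]$, $p=1,2,\dots$, are finite and infinitely differentiable.
- A5) $f$ is $L$-Lipschitz, and $g''$ is bounded and Lipschitz. For some $c>0$ and $\nu\in\{1,2\}$, $g'(z)\ge c\exp(-|z|^\nu/c)$ for all $z$. The noise satisfies the Poincaré inequality $\operatorname{Var}\varphi(U)\le C_PE[\varphi'(U)^2]$. If $\nu=2$, it also satisfies a logarithmic Sobolev inequality.

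Assumption A4 allows $f$ to be discontinuous or to grow faster than linearly.

The differential equation of [1] is replaced by the deterministic recursion

$$w_{k+1}=w_k-\mu g(\zeta_k)X_k,\qquad \zeta_k=w_k^TX_k,\qquad w_0=W_0. \tag{3}$$

Let $\gamma_k=g'(\zeta_k)$ and $A_k=I-\mu\gamma_kX_kX_k^T$. The fluctuations about (3) are modeled by

$$V_{k+1}=A_kV_k-\mu\,[f(\zeta_k+U_{k+1})-g(\zeta_k)]X_k,\qquad V_0=0. \tag{4}$$

Thus $V_n$ is a sum of independent centered vectors. Its covariance is denoted by $\Sigma_n$.

The constants $C$ and $\mu_0$ below depend only on $f$, the law of $U$, $B$, and the displayed exponents. They do not depend on $d$, $n$, or the inputs.

**Theorem 1.** *Assume A1–A4, and let $\kappa\ge1$ and $\epsilon>0$. For $\mu\le\mu_0$ and any deterministic unit vectors $a_n$,*

$$P\Big\{\max_{n\le\mu^{-\kappa}}|a_n^T(W_n-w_n-V_n)|>\mu^{3/4-\epsilon}\Big\}\le C\mu^\kappa. \tag{5}$$

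**Theorem 2.** *Assume A1–A3 and A5. For $\mu\le\mu_0$,*

$$\sup_{n\ge0}\ \sup_{\|a\|=1}E\big[|a^T(W_n-w_n-V_n)|^2\big]\le C\mu^2. \tag{6}$$

*Moreover, whenever $\mu L\le1$, one has $\|EW_n\|\le\|W_0\|$ and $\operatorname{Cov}(W_n)\preceq\mu LC_PI$ for all $n$.*

The covariance has a simple form. Let $\Phi_{n,k}=A_{n-1}\cdots A_k$, with $\Phi_{n,n}=I$, and for fixed $n$ let $Q_k=\Phi_{n,k}\Phi_{n,k}^T$. Since

$$I-A_k^2=\mu\gamma_k(2-\mu\gamma_k\|X_k\|^2)X_kX_k^T,$$

the matrices $Q_k$ increase to $Q_n=I$, and (4) gives

$$\Sigma_n=\mu\sum_{k<n}\frac{T(\zeta_k)}{1-\mu\gamma_k\|X_k\|^2/2}\,(Q_{k+1}-Q_k). \tag{7}$$

The input decides when each direction is excited, and $T$ sets the level of the noise left in it. For $W_0=0$,

$$\Sigma_n=\mu T(0)\,(I-\Phi_{n,0}\Phi_{n,0}^T)+O(\mu^2) \tag{8}$$

in operator norm. To first order, (2) is then an upper bound for every input, attained in the directions that have been fully excited.

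**Corollary.** *Let $\|a\|=1$ and $\sigma_n^2=a^T\Sigma_na/\mu$. Let $Z$ be standard normal, and let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$. Then*

$$\big|E\varphi\big(a^T(W_n-w_n)/\sqrt\mu\big)-E\varphi(\sigma_nZ)\big| \tag{9}$$

*is at most $C\mu^{1/4-\epsilon}$ for $n\le\mu^{-\kappa}$ under the hypotheses of Theorem 1. It is at most $C\mu^{1/2}$ for all $n$ under those of Theorem 2.*

*In the latter case, suppose also that for some $N$ and $\alpha>0$ one has $\sum_{j=k}^{k+N}X_jX_j^T\succeq\alpha I$ for infinitely many $k$. Then $w_n\to0$, $\limsup_n|\sigma_n^2-T(0)|\le C\mu$, and*

$$\limsup_{n\to\infty}\big\|E[W_nW_n^T]-\mu T(0)I\big\|\le C\mu^{3/2}, \tag{10}$$

*with $C$ and $\mu_0$ independent of $N$ and $\alpha$.*

A bounded stationary ergodic input with positive definite correlation matrix meets the last condition almost surely. Thus, under A5, formula (2) holds at a fixed stepsize as $n\to\infty$. The required smallness of $\mu$ does not depend on the eigenvalue spread or the memory of the input.

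Symmetry cannot be omitted from either theorem.

**Theorem 3.** *Drop the oddness in A1 and the symmetry in A3. Suppose that $f$ is bounded, $g$ has two bounded continuous derivatives, $g(0)=0$, and $g''(0)\ne0$. For $\mu\le\mu_0$ and every $R\ge1$, there are a dimension $d$, inputs with $\|X_k\|\le1$, a unit vector $a$, and a time $n\le CR^2\mu^{-5}$ such that, starting from $W_0=0$,*

$$P\{|a^TW_n|\ge R\}\ge1-C\mu .$$

Here $w_n=0$ and $\Sigma_n\preceq C\mu I$, so (5) and (6) both fail. For example, let $U$ be standard normal with distribution function $F$, and let $f(e)=F(e-1)-F(-1/\sqrt2)$. This example satisfies every hypothesis of Theorems 1 and 2 except oddness.

## III. Applications

### A. Signed Error and Dual Sign Algorithms

Let $f$ be a nonzero odd nondecreasing step function with finitely many levels. Let $U$ have a smooth, positive, even density $h_U$ and distribution function $F_U$. Each function in A4 is a constant plus a linear combination of translates of $F_U$, so Theorem 1 applies. The noise needs no moments and may be Cauchy.

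For the signed error algorithm,

$$T(z)=\frac{F_U(z)(1-F_U(z))}{h_U(z)}.$$

This is constant for logistic noise, in which case (8) holds for every $W_0$ allowed by A2.

### B. Dead Zone and Saturating Nonlinearities

Let $f$ be any nonzero Lipschitz function satisfying A1, such as the dead zone, the Huber clipper, or $\tanh$. Then $g'(z)=\int f'(t)h_U(t-z)\,dt$.

Assumption A5 holds with $\nu=2$ for Gaussian noise. It also holds for finite mixtures of centered Gaussians, whose densities are within constant factors of the widest component. It holds with $\nu=1$ for Laplace and logistic noise. In each case $h_U'$ is integrable and of bounded variation, which gives the condition on $g''$.

Theorem 2 therefore shows that, in such noise, these algorithms stay bounded in mean square without leakage, however poorly the input excites them.

### C. Cubic Nonlinearity

Let $f(e)=e^3$, and let $U$ be symmetric and nondegenerate with all moments finite. The functions in A4 are polynomials, and $g'(z)=3z^2+3E[U^2]$. Theorem 1 applies, with $T(0)=E[U^6]/(6E[U^2])$.

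## IV. Summary

For symmetric costs and noise, the description of an adaptive filter by a mean trajectory and a Gaussian fluctuation needs no statistical model of the input. Under A4 it holds on every polynomial horizon, and under A5 it holds for all time. Without symmetry it can fail in polynomial time.

The inputs must be bounded and independent of the noise, and the constants depend on the product of the input bound and the initial error. For quantized and cubic nonlinearities, nothing is claimed beyond polynomial horizons. Momentum and leakage are not treated.

## Appendix I

This Appendix contains the linear estimates and derives the Corollary from Theorems 1 and 2. Throughout, $\mathcal F_k=\sigma(U_1,\dots,U_k)$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Let $\gamma_*$ and $\gamma^*$ be the minimum and maximum of $g'$ on $[-B,B]$, and take $\mu\gamma^*\le1$. Since $g$ is odd, expanding squares gives, inductively,

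$$\|w_{k+1}\|^2\le\|w_k\|^2-\mu\gamma_*\zeta_k^2,\qquad \|A_kq\|^2\le\|q\|^2-\mu\gamma_*(X_k^Tq)^2 \tag{11}$$

for all $q\in\mathbb R^d$. In particular,

$$|\zeta_k|\le B,\qquad \mu\sum_k\zeta_k^2\le C. \tag{12}$$

Fix $n\ge1$ and a unit vector $a$. The vectors $W_n,w_n,V_n$ do not involve $X_n$, so we may set $X_n=a$. All time indices now range over $\{0,\dots,n\}$. Define the matrix $K$ by

$$K_{ts}=-\mu X_t^T\Phi_{t,s+1}X_s\quad(s<t),\qquad K_{ts}=0\quad(s\ge t).$$

For a matrix $M$, let $[M]$ be the infimum of $\max_t\|p_t\|\max_s\|q_s\|$ over all representations $M_{ts}=\langle p_t,q_s\rangle$ in Euclidean spaces. Call $M$ *admissible* if

- its operator norm is at most $C$;
- its rows and columns have Euclidean norm at most $C\sqrt\mu$;
- $[M]\le C\mu\log(n+1)$.

The transpose of an admissible matrix is admissible.

**Lemma 1.** *$K$ is admissible and $|K_{ts}|\le\mu$. Also, $[(1_{s<t})]\le C\log(n+1)$.*

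*Proof:* The entry bound follows from $\|A_k\|\le1$. Telescoping the second inequality of (11), backward from $q=X_t$ or forward from $q=X_s$, bounds the rows and columns.

For a real sequence $r$, let $q_0=0$ and $q_{k+1}=A_kq_k-\mu r_kX_k$. Then $X_k^Tq_k=(Kr)_k$, and $\mu\gamma_k\le1$ gives

$$\|q_{k+1}\|^2\le\|q_k\|^2-\mu\gamma_k(Kr)_k^2+\mu r_k^2/\gamma_k .$$

Summing gives $\|K\|\le1/\gamma_*$.

If $s<t$, exactly one dyadic interval has $s$ in its left half and $t$ in its right half. If $s\ge t$, there is none. With $m$ the first point of that right half,

$$K_{ts}=-\mu\langle\Phi_{t,m}^TX_t,\ \Phi_{m,s+1}X_s\rangle .$$

Both vectors have norm at most one, and each time belongs to $O(\log(n+1))$ relevant dyadic intervals. Taking direct sums over the intervals bounds $[K]$. Replacing both vectors by the scalar 1 bounds $[(1_{s<t})]$. This is the classical dyadic treatment of triangular truncation; compare [19]. ∎

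Define

$$\xi(\zeta,y,u)=f(\zeta+y+u)-g(\zeta+y),\qquad \rho(\zeta,y)=g(\zeta+y)-g(\zeta)-g'(\zeta)y.$$

Subtracting (3) from (1) shows that $y_t=X_t^T(W_t-w_t)$ satisfies

$$y_t=\sum_{s<t}K_{ts}\,[\xi(\zeta_s,y_s,U_{s+1})+\rho(\zeta_s,y_s)]. \tag{13}$$

Likewise, $a^TV_n=\sum_sK_{ns}\xi_s^0$, where $\xi^0_s=\xi(\zeta_s,0,U_{s+1})$.

*Proof of the Corollary:* Let $Y_s$ be independent and centered, with total variance $\sigma^2>0$. By [20], the 1-Wasserstein distance from $\sum Y_s$ to $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum E|Y_s|^3$. For $Y_s=K_{ns}\xi_s^0$ this is at most $C\mu$, because $|K_{ns}|\le\mu$, $v$ is bounded below, and the third moments of $\xi_s^0$ are bounded. The case $\sigma=0$ is trivial. Theorems 1 and 2 now give the bounds on (9).

Let $q_k$ be either $w_k$ or $\Phi_{k,m}q$. By (11), $\|q_k\|$ is nonincreasing and $X_k^Tq_k\to0$. Hence $q_{k+1}-q_k\to0$. Along the exciting windows,

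$$\alpha\|q_k\|^2\le\sum_{j=k}^{k+N}(X_j^Tq_k)^2\to0 .$$

So $w_n\to0$, and $\Phi_{n,m}\to0$ for each $m$. The function $T$ is Lipschitz on $[-B,B]$, and $|\zeta_k|\le\|w_m\|$ for $k\ge m$. Splitting (7) at $m$ gives

$$\|\Sigma_n-\mu T(0)I\|\le C\mu\big(\|w_m\|+\|\Phi_{n,m}\|^2+\mu\big).$$

Let $n\to\infty$ and then $m\to\infty$. This proves the claim about $\sigma_n^2$, and (6) then yields (10). ∎

## Appendix II

This Appendix proves Theorem 1. Let $n\le\mu^{-\kappa}$.

For a deterministic quantity, $x\prec\mu^b$ means that $|x|\le C_\epsilon\mu^{b-\epsilon}$ for every $\epsilon>0$, uniformly in $d$, $n$, the inputs, and the time indices. For a random variable, it means that $\|x\|_p\prec\mu^b$ for every finite $p$. Powers of $\log(n+1)$ are $\prec1$. For a process $e$, put

$$\mathcal N(e)=\Big(\sum_{t\le n}E[e_t^2]\Big)^{1/2}.$$

Lemma 1 gives $\mathcal N(Ke)\le C\mathcal N(e)$.

Let $\hat y$ denote $y$ clipped to $[-\mu^{1/4},\mu^{1/4}]$. In this Appendix, $y_t$ denotes the solution of (13) with $y_s$ replaced by $\hat y_s$ on the right side. It agrees with the original process on the event that no clipping occurs.

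### A. Sums Indexed by Graphs

Graphs may have multiple edges but no loops. The *cycle rank* $\beta$ of a connected graph is the number of edges minus the number of vertices plus one.

**Lemma 2.** *Fix a connected graph with oriented edges, a vertex $o$, and a set of constraints of the form $t_i<t_j$. Let the vertex weights satisfy $|c_i(t)|\le1$. At every vertex $i\ne o$ of odd degree, suppose also that $|c_i(t)|\le|\zeta_t|$. Then, with $t_o$ fixed and the other times summed subject to the constraints,*

$$\sum\ \prod_{\text{edges }(i,j)}K_{t_it_j}\prod_ic_i(t_i)\prec\mu^\beta,$$

*uniformly in the weights.*

*Proof:* Suppose $M_{ts}=\langle p_t,q_s\rangle$, and let $Z$ be a standard Gaussian vector. Then $M_{ts}=E[\langle Z,p_t\rangle\langle Z,q_s\rangle]$, and

$$E\big[\max_t|\langle Z,p_t\rangle|\max_s|\langle Z,q_s\rangle|\big]\le C\log(n+1)\max_t\|p_t\|\max_s\|q_s\|.$$

A factor $M_{t_it_j}$ can therefore be *removed* from the summand at the price $C[M]\log(n+1)$. The removal multiplies the weights at $i$ and $j$ by functions bounded by one. Remove all the constraints in this way, using Lemma 1.

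Next, join each odd-degree vertex $i\ne o$ to $o$ by a new edge. Give that edge the matrix whose row $t_o$ is $\mu c_i(\cdot)$ and whose other rows vanish, and reset $c_i$ to 1. This matrix is admissible by (12). Each new edge multiplies the sum by $\mu$ and increases $\beta$ by one. It thus suffices to treat graphs with admissible edge matrices and all degrees even.

Such a graph has no bridge. Every connected bridgeless graph can be built from the single vertex $o$ by adding $\beta$ ears [21]. An ear is a path, possibly closed, whose ends are old vertices and whose interior vertices are new.

The interior vertices of the last ear have degree two. Summing over them gives a matrix $M=M_1\Lambda_1M_2\cdots\Lambda_{l-1}M_l$, where the $M_i$ are admissible and the $\Lambda_i$ are diagonal contractions. If $l=1$, then $[M]\prec\mu$ by admissibility. If $l\ge2$, take $p_t$ to be a row of $M_1$ and $q_s$ a column of $\Lambda_1M_2\cdots M_l$. This gives $[M]\le C\mu$. Remove $M$ and induct on the number of ears. ∎

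### B. Diagrams

Fix $y_0>0$ such that the interval in A4 contains $[-B-y_0,B+y_0]$, and take $\mu^{1/4}\le y_0$. Let $\mathcal A$ be the algebra of finite sums

$$\psi(\zeta,y,u)=\sum_{p\ge0}c_p(\zeta,y)f(\zeta+y+u)^p,$$

with $c_p$ smooth on $|\zeta|\le B$, $|y|\le y_0$. Call $\psi$ even or odd according to its behavior when all three arguments change sign.

Put $\bar\psi(\zeta,y)=E\psi(\zeta,y,U)$. This function is smooth by A4, and it has the parity of $\psi$ because $U$ is symmetric. Write $\psi_t=\psi(\zeta_t,\hat y_t,U_{t+1})$. All conditional moments of $\psi_t$ given $\mathcal F_t$ are bounded.

Both $\xi$ and $\rho$ are odd elements of $\mathcal A$, with $\bar\xi=0$, and

$$y=K\xi+K\rho. \tag{14}$$

A *diagram* $D$ consists of a connected graph with oriented edges and a root $o$, a set of order constraints, and a function $\psi^i\in\mathcal A$ of definite parity at each vertex. It must obey three rules.

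1. Each vertex is either *plain*, with $\psi^i$ depending only on $\zeta$, or *marked*, with $\bar\psi^i=0$. The root is plain.
2. The constraints order the marked vertices strictly and place them before the root.
3. For $i\ne o$, the parity of $\psi^i$ is that of the degree of $i$.

The *parity* of $D$ is that of $\psi^o$ plus the degree of $o$. If there are $m$ marked vertices, the *order* of $D$ is $\omega=\beta+m/2$. Its value is the constrained sum

$$D_t=\sum_{(t_i):\,t_o=t}\ \prod_{\text{edges }(i,j)}K_{t_it_j}\prod_i\psi^i_{t_i}.$$

The process $K\xi$ is an odd diagram of order $1/2$. If $D$ is odd, then $KD$ is an odd diagram of the same order: join a new root to the old one, which then satisfies rule 3.

Summing out the plain vertices gives

$$D_t=\sum_{t>s_1>\dots>s_m}G(t;s_1,\dots,s_m)\,\psi^1_{s_1}\cdots\psi^m_{s_m} \tag{15}$$

with a deterministic array $G$. Write $|\cdot|$ for the Euclidean norm of an array.

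For martingale differences $Y_s$ and $p\ge2$, the inequalities of Burkholder [22, Ch. 2] and Minkowski give $\|\sum Y_s\|_p^2\le C_p\sum\|Y_s\|_p^2$. Applying this $m$ times shows that any iterated sum of the form (15), with any deterministic array, satisfies

$$\|D_t\|_p\le C_p|G(t;\cdot)|. \tag{16}$$

**Lemma 3.** *For a diagram of order $\omega$, fix any one of $t,s_1,\dots,s_m$. The sum of $G^2$ over the remaining indices is $\prec\mu^{2\omega}$. In particular, $D_t\prec\mu^\omega$.*

*Proof:* This is the graph sum for two copies of $D$, glued along the root and the marked vertices. The doubled graph has cycle rank $2\beta+m$, and its glued vertices have even degree. By rule 3, any vertex of odd degree carries a smooth odd function of $\zeta$, which is $O(|\zeta|)$. Apply Lemma 2, and then (16). ∎

### C. Products of Diagrams

For real $b$, let $\mathrm H(b)$ be the following statement.

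> For every smooth $\phi(\zeta,y)$ of definite parity,
> $$\phi_t=\phi(\zeta_t,0)+\sum_DD_t+e_t,\qquad\mathcal N(e)\prec\mu^b,$$
> where the sum is over finitely many diagrams of order at least $1/2$ with the parity of $\phi$. The list of diagrams does not depend on $\mu$, $n$, $d$, or the inputs.

The remainder $e_t$ is automatically $\mathcal F_t$-measurable, and $e_t\prec1$ by Lemma 3. The statement $\mathrm H(-\kappa/2)$ holds with the empty sum.

**Lemma 4.** *Assume $\mathrm H(b)$. A product of two or more diagrams, each of order at least $1/2$, is a finite sum of diagrams plus a remainder with $\mathcal N\prec\mu^{b+1}$. These diagrams have order at least 1 and the parity of the product.*

*Proof:* Call the factors *pieces*, and identify their roots. Pieces without marks are deterministic factors and are carried along unchanged.

*Step 1: Expansion.* For a piece with marks, let $J_i(s)$ be its sum (15) restricted to marked times less than $s$, with the root time in the array held fixed. Let $\psi^i$ be its latest mark. Let $J_i^s$ be the iterated sum over its other marks when the time of the latest mark is fixed at $s$. Then $J_i(0)=0$ and $J_i(s+1)=J_i(s)+\psi_s^iJ_i^s(s)$. Telescoping gives

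$$\prod_iJ_i(t)=\sum_{S\ne\emptyset}\ \sum_{s<t}\psi^S_s\prod_{i\in S}J_i^s(s)\prod_{i\notin S}J_i(s),\qquad \psi^S=\prod_{i\in S}\psi^i. \tag{17}$$

In the graph, this merges the latest marked vertices of the pieces in $S$. If $|S|=1$, then $\psi^S$ is centered and the vertex stays marked. If $|S|\ge2$, use $\mathrm H(b)$ to write

$$\psi_s^S=(\psi^S-\bar\psi^S)_s+\bar\psi^S(\zeta_s,0)+\sum_DD_s+e_s. \tag{18}$$

The first term leaves the merged vertex marked. The second makes it plain. Each $D$ makes it plain and attaches a new piece rooted there.

Apply (17) again to the product of the remaining iterated sums, including any new piece, now with upper limit $s$. Continue in this way. Stop a term when $e$ has been chosen, when $M$ pieces have been attached, or when no unprocessed marks remain. Here $M$ is a large fixed integer. Each step either attaches a piece or lowers the number of unprocessed marks, so finitely many terms result.

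*Step 2: Completed terms.* A term with no $e$ and no unprocessed marks is a diagram. The processed times decrease strictly, which gives rule 2. Degrees and parities add under merging, and the terms used from (18) have the parity of $\psi^S$, which gives rule 3.

A merge raises $\beta$ by $|S|-1$. It removes $|S|-1$ marks, or $|S|$ marks when the vertex becomes plain, and the latter requires $|S|\ge2$. Attaching a piece adds its order. Hence the order never decreases.

*Step 3: A bound for terms without $e$.* We claim that every such term $R_t$ satisfies

$$\|R_t\|_2\le C\prod_{\text{original pieces}}|G_i(t;\cdot)|\prod_{\text{attached pieces}}\max_s|G_i(s;\cdot)|, \tag{19}$$

and that this holds for arbitrary deterministic arrays $G_i$.

Bound the innermost product of iterated sums by Hölder's inequality and (16). Then sum over the processed times from the inside out. At one such time $s$, let $h_i(s)$, $i\in S$, be the norm of the corresponding slice of the $i$th array.

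If the vertex is marked, the summands are martingale differences. Use orthogonality and

$$\Big(\sum_s\prod_{i\in S}h_i(s)^2\Big)^{1/2}\le\prod_{i\in S}|h_i|.$$

If the vertex is plain, then $|S|\ge2$. Bound any piece attached there by its maximum over $s$, and use the triangle inequality and

$$\sum_s\prod_{i\in S}h_i(s)\le\prod_{i\in S}|h_i|.$$

This proves (19). By Lemma 3, a term with $M$ attached pieces has $\mathcal N\prec\mu^{(M-\kappa)/2}$. This is small enough when $M$ is large.

*Step 4: Terms containing $e$.* Put $\eta(s)=\|e_s\|_2+\mu^N$, with $N$ so large that $|\eta|\prec\mu^b$. The variable $e_s/\eta(s)$ has $L^2$ norm at most 1 and $L^4$ norm $\prec\mu^{-N}$. For any $\epsilon>0$, interpolation bounds its $L^q$ norm by $C\mu^{-\epsilon}$ for some $q>2$. Including this variable in the innermost Hölder estimate therefore costs only a factor $\prec1$.

It remains to account for the deterministic factor $\eta(s)$. Choose a piece $i$ with a mark at the vertex where $e$ was chosen, say its $j$th mark. Define

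$$\eta'(t')^2=\sum_{\mathbf s}G_i(t';\mathbf s)^2\eta(s_j)^2,\qquad \tilde G_i(t';\mathbf s)=\frac{G_i(t';\mathbf s)\,\eta(s_j)}{\eta'(t')},$$

with $0/0=0$. Then $|\tilde G_i(t';\cdot)|\le1$. Lemma 3 with $s_j$ fixed gives $|\eta'|\le C_\epsilon\mu^{\omega_i-\epsilon}|\eta|$.

Replacing $G_i$ by $\tilde G_i$ leaves the factor $\eta'$ at the root of piece $i$. If that piece was attached, its root is a processed mark of an older piece, and we repeat the operation there. After finitely many repetitions the factor sits at the common root $t$.

Now apply (19) to the modified arrays and sum the squares over $t$. Every piece contributes a factor $\prec\mu^{\omega_i}$, and the original orders total at least 1. Hence $\mathcal N\prec\mu^{b+1}$. ∎

### D. Completion of the Proof

We show that $\mathrm H(b)$ implies $\mathrm H(b+1/4)$.

Let $Y$ be a finite sum of odd diagrams of order at least $1/2$, so that $Y_t\prec\mu^{1/2}$. Let $\phi$ be smooth and of definite parity. Considering $|Y_t|\le\mu^{1/4}$ and $|Y_t|>\mu^{1/4}$ separately gives, for every $l\ge1$,

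$$\Big|\phi(\zeta_t,\hat Y_t)-\sum_{j<l}\frac{\partial_y^j\phi(\zeta_t,0)}{j!}Y_t^j\Big|\le C\big(\mu^{-1/4}|Y_t|\big)^l\prec\mu^{l/4}.$$

Each Taylor term has the parity of $\phi$. Take $l$ large and apply Lemma 4 to obtain

$$\phi(\zeta_t,\hat Y_t)=\phi(\zeta_t,0)+\sum_DD_t+e_t,\qquad\mathcal N(e)\prec\mu^{b+1}. \tag{20}$$

The diagrams have the parity of $\phi$ and order at least $1/2$. For $\phi=\rho$ their order is at least 1, since $\rho$ vanishes to second order at $y=0$.

By (14) and $\mathrm H(b)$ for $\rho$, there is such a $Y$ with $\mathcal N(y-Y)\prec\mu^b$. Clipping gives

$$|\rho(\zeta_t,\hat y_t)-\rho(\zeta_t,\hat Y_t)|\le C\mu^{1/4}|y_t-Y_t|.$$

Substituting (20) for $\rho$ into (14) therefore yields

$$y=K\xi+\sum_DD+e,\qquad\mathcal N(e)\prec\mu^{b+1/4}, \tag{21}$$

where the diagrams in the sum are odd and of order at least 1.

Now apply (20) to $Y'=K\xi+\sum_DD$ and an arbitrary $\phi$. Since $|\phi(\zeta_t,\hat y_t)-\phi(\zeta_t,\hat Y'_t)|\le C|y_t-Y'_t|$, this proves $\mathrm H(b+1/4)$.

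Consequently (21) holds with $b$ arbitrarily large. Its remainder satisfies the crude bound $\|e_t\|_{2p}\le Cn$, by (14) and Lemma 3. For $p\ge2$,

$$\|e_t\|_p\le\|e_t\|_2^{1/(p-1)}\|e_t\|_{2p}^{(p-2)/(p-1)}.$$

Choosing $b$ large for each $p$ gives

$$y_t-(K\xi)_t\prec\mu,\qquad y_t\prec\mu^{1/2}. \tag{22}$$

By Markov's inequality and a union bound, the probability that clipping occurs is $O(\mu^N)$ for every $N$.

Finally, compare $\xi$ with $\xi^0$. Let $\Delta=|f(\zeta+y+U)-f(\zeta+U)|$. Monotonicity of $f$ gives $E\Delta=|g(\zeta+y)-g(\zeta)|\le C|y|$. All moments of $\Delta$ are bounded, so Hölder's inequality gives $E\Delta^2\le C_\delta|y|^{1-\delta}$ for every $\delta\in(0,1)$. Thus the martingale differences $M_s=\xi_s-\xi_s^0$ satisfy $E[M_s^2\mid\mathcal F_s]\prec\mu^{1/2}$.

For $p\ge4$, Rosenthal's inequality [22, Ch. 2] gives

$$\|(KM)_n\|_p\le C_p\Big\|\sum_sK_{ns}^2E[M_s^2\mid\mathcal F_s]\Big\|_{p/2}^{1/2}+C_p\Big(\sum_s|K_{ns}|^pE|M_s|^p\Big)^{1/p}.$$

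By Lemma 1, the first term is $\prec\mu^{3/4}$ and the second is $O(\mu^{1-1/p})$. With (22), this shows that $y_n-a^TV_n\prec\mu^{3/4}$.

Off the clipping event, $y_n=a^T(W_n-w_n)$. Markov's inequality with large $p$, and a union bound over the pairs $(n,a_n)$, prove (5). ∎

## Appendix III

This Appendix proves Theorem 2. No clipping is used.

We may assume that $f$ is smooth. Indeed, convolving $f$ with an even mollifier of small compact support preserves A1 and A5 with uniform constants. For fixed $n$, the solutions of (1), (3), and (4) converge in $L^2$ as the support shrinks. The positivity of $v$ is not used below.

Put $z_k=X_k^TW_k$ and $f'_k=f'(z_k+U_{k+1})\in[0,L]$.

*Step 1: Dependence on the noise.* Let a dot denote the derivative with respect to $(U_1,\dots,U_n)$ in a direction $(h_1,\dots,h_n)$. Then

$$\dot W_{k+1}=\dot W_k-\mu f_k'(\dot z_k+h_{k+1})X_k .$$

For $\mu L\le1$ this gives $\|\dot W_{k+1}\|^2\le\|\dot W_k\|^2+\mu f_k'(h_{k+1}^2-\dot z_k^2)$. Summing,

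$$\|\dot W_n\|^2+\mu\sum_{k<n}f_k'\dot z_k^2\le\mu L\sum_jh_j^2. \tag{23}$$

So $W_n$ is a $\sqrt{\mu L}$-Lipschitz function of the noise vector. The Poincaré inequality holds for product measures with the same constant, and hence $\operatorname{Cov}(W_n)\preceq\mu LC_PI$.

Let $W_k^0$ solve (1) from the origin with the same noise. It is an odd function of the noise, so its law is symmetric. The Jacobian $I-\mu f'_kX_kX_k^T$ has norm at most one, so $\|W_k-W_k^0\|\le\|W_0\|$. This proves $\|EW_n\|\le\|W_0\|$.

Under a Poincaré inequality ($\nu=1$) or a logarithmic Sobolev inequality ($\nu=2$), every 1-Lipschitz function $F$ of the noise vector satisfies $E\exp(|F-EF|^\nu/C)\le C$, with $C$ independent of $n$ [23, Chs. 3 and 5]. Put

$$x_k=X_k^TW_k^0,\qquad \theta_k=\min_{|t|\le B}g'(x_k+t).$$

Applying the concentration bound to $x_k/\sqrt{\mu L}$ and using the lower bound on $g'$ gives, for small $\mu$,

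$$\|x_k\|_4\le C\sqrt\mu,\qquad E[\theta_k^{-2}]\le C. \tag{24}$$

*Step 2: The initial condition.* Let $\Delta_k=W_k-W_k^0-w_k$ and $\delta_k=X_k^T\Delta_k$. Then $y_k=x_k+\delta_k$ and $|\zeta_k+\delta_k|\le B$. Also $\Delta_{k+1}=\Delta_k-\mu(P_k+S_k)X_k$, where

$$P_k=f(z_k+U_{k+1})-f(x_k+\zeta_k+U_{k+1}),$$

$$S_k=f(x_k+\zeta_k+U_{k+1})-f(x_k+U_{k+1})-g(\zeta_k).$$

By A1 and A5,

$$P_k^2\le L\delta_kP_k,\qquad \delta_kE[P_k\mid\mathcal F_k]\ge\theta_k\delta_k^2,$$

$$|S_k|\le2L|\zeta_k|,\qquad |E[S_k\mid\mathcal F_k]|\le C|x_k\zeta_k|.$$

For $2\mu L\le1$, expanding the square and using Young's inequality gives

$$E[\|\Delta_{k+1}\|^2\mid\mathcal F_k]\le\|\Delta_k\|^2-\tfrac12\mu\theta_k\delta_k^2+C\mu\zeta_k^2\,(x_k^2/\theta_k+\mu).$$

Sum this, using (12) and (24), to obtain

$$E\|\Delta_k\|^2\le C\mu,\qquad\sum_kE[\theta_k\delta_k^2]\le C. \tag{25}$$

Thus $|Ey_k|\le C\sqrt\mu$. The concentration bound of Step 1 then gives

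$$\|y_k\|_4+\|\delta_k\|_4\le C\sqrt\mu. \tag{26}$$

By (13), $a^T(W_n-w_n-V_n)$ is the sum of

$$\sum_kK_{nk}[\xi(\zeta_k,y_k,U_{k+1})-\xi_k^0]\qquad\text{and}\qquad F=\sum_kK_{nk}\,\rho(\zeta_k,y_k).$$

The first is a sum of martingale differences. Its mean square is at most $L^2\sum_kK_{nk}^2E[y_k^2]\le C\mu^2$. It remains to bound the mean and the variance of $F$.

*Step 3: The mean.* Since $x_k$ is symmetric,

$$E\rho(\zeta,x_k)=E\big[\tfrac12g(\zeta+x_k)+\tfrac12g(\zeta-x_k)-g(\zeta)\big].$$

The bracket vanishes at $\zeta=0$ because $g$ is odd. Its derivative in $\zeta$ is $O(x_k^2)$ because $g''$ is Lipschitz. Hence $|E\rho(\zeta_k,x_k)|\le C\mu|\zeta_k|$.

Next, $|\rho(\zeta_k,y_k)-\rho(\zeta_k,x_k)|\le C|\delta_k|(|x_k|+|\delta_k|)$. By the Cauchy–Schwarz inequality, (24), and (26), the expectation of this is at most $C(\mu E[\theta_k\delta_k^2])^{1/2}$. Now (12) and (25) give

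$$\sum_k\big(E\rho(\zeta_k,y_k)\big)^2\le C\mu .$$

The row bound of Lemma 1 yields $|EF|\le C\mu$.

*Step 4: The variance.* Let $h_j=E[\partial F/\partial U_j\mid\mathcal F_j]$ and $H=\sum_jE[h_j^2]$, which is finite. Applying the Poincaré inequality to each increment of the martingale $E[F\mid\mathcal F_j]$ gives $\operatorname{Var}F\le C_PH$.

Use $h$ as the direction in (23). It is adapted, so $\dot z_k$ is $\mathcal F_k$-measurable. Also $E[f'_k\mid\mathcal F_k]=g'(z_k)\ge\theta_k$. Taking expectations in (23) therefore gives $\sum_kE[\theta_k\dot z_k^2]\le LH$. Since $|\partial_y\rho|\le C|y|$,

$$H=E\sum_jh_j\frac{\partial F}{\partial U_j}=E\sum_kK_{nk}\,\partial_y\rho(\zeta_k,y_k)\,\dot z_k\le C\Big(\sum_kK_{nk}^2E\frac{y_k^2}{\theta_k}\Big)^{1/2}\sqrt{LH}.$$

The sum in parentheses is at most $C\mu^2$ by Lemma 1, (24), and (26). Hence $H\le C\mu^2$, which proves (6). ∎

## Appendix IV

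This Appendix proves Theorem 3. Since $Ef(U)=g(0)=0$, Taylor's formula gives

$$b:=E\,g\big(-\mu f(U)/2\big)=\mu^2g''(0)v(0)/8+o(\mu^2).$$

Put

$$\eta=\frac{|b|}{16R\sup|g'|},\qquad N=\Big\lceil\frac{4R}{\mu\eta|b|}\Big\rceil\le CR^2\mu^{-5}.$$

Let $e_0,\dots,e_N$ be an orthonormal basis. For $i=1,\dots,N$, take

$$X_{2i-2}=e_i,\qquad X_{2i-1}=\tfrac12e_i+\eta e_0 .$$

These inputs have norm at most one for small $\mu$. The coordinate $r_i=e_0^TW_{2i}$ satisfies

$$r_i=r_{i-1}-\mu\eta f\big(-\mu f(U_{2i-1})/2+\eta r_{i-1}+U_{2i}\big).$$

While $|r_{i-1}|\le8R$, the conditional mean of the last factor given $\mathcal F_{2i-2}$ is within $|b|/2$ of $b$.

The martingale part of $r_N$ has variance at most $C\mu^2\eta^2N\le C\mu$. By Doob's inequality, the martingale part stays in $[-R,R]$ with probability at least $1-C\mu$. On that event, induction on $i$ shows that the accumulated drift is at most $7R$ in magnitude and that $|r_i|\le8R$ throughout.

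The drift has constant sign, and its total magnitude is at least $N\mu\eta|b|/2\ge2R$. Therefore $|r_N|\ge R$. Take $a=e_0$ and $n=2N$. ∎
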